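# Online Multiset Submodular Cover Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In ONLINE MULTISET SUBMODULAR COVER (OMSC), subsets arrive one at a time, and an algorithm pays for the subsets it holds and for the requirements they leave uncovered. Let $\rho$ bound the cost effectiveness of the subsets. For nondecreasing submodular coverage, Halldórsson and Rawitz obtained competitive ratio $O(\sqrt\rho)$ when $\rho$ is known, and $O(\sqrt\rho\log\rho)$ when $\rho$ is unknown but subsets may be dismissed. We show that neither bound extends to nonnegative submodular coverage that may decrease, and we determine the ratios that replace them. Each subset may be taken once, and running time is unrestricted.

With dismissals and known $\rho$, the optimal ratio is $\Theta(\rho^{2/3})$. With dismissals and unknown $\rho$, its optimal order of growth is $\rho/\log\rho$ for deterministic algorithms and $\rho/\log^2\rho$ for randomized ones. Thus dismissals no longer make up for not knowing $\rho$. We also settle the version with hard capacities and reassignments, where a subset may be held idle. There, either dismissals or knowledge of $\rho$ gives order $\rho^{2/3}$. Together they give $\Theta(\rho^{2/3}/\log^{1/3}\rho)$ deterministically and $\Theta(\rho^{2/3}/\log^{2/3}\rho)$ with randomization.

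**Keywords** Competitive analysis · Lower bounds · Non-monotone submodular coverage · Team formation · Capacitated covering

## 1 Introduction

An instance of ONLINE MULTISET SUBMODULAR COVER (OMSC) [11] has elements $u_j$, each with a requirement $b_j$, a penalty $p_j$ per uncovered unit, and a coverage function $f_j$. This function maps collections of subsets to $[0,b_j]$, vanishes on the empty collection, and is submodular and nondecreasing. Subsets $S_1,S_2,\dots$ with costs $c_i>0$ arrive online. The algorithm maintains a collection $\mathcal C$ and pays

$$\mathrm{COST}(\mathcal C)=\sum_{S_i\in\mathcal C}c_i+\sum_j p_j\bigl(b_j-f_j(\mathcal C)\bigr).$$

A subset can enter $\mathcal C$ only when it arrives. If *dismissals* are allowed, it may later be removed permanently, and its cost is refunded. Competitive ratios are expressed in terms of $\rho_{\max}$, the largest ratio between the penalty that one subset can save and its cost. Taking nothing is $\rho_{\max}$-competitive.

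For linear coverage, Fraigniaud et al. [9] showed that the optimal ratio is $\Theta(\sqrt{\rho_{\max}})$ when $\rho_{\max}$ is known. Halldórsson and Rawitz [11] extended the upper bound to OMSC. They also showed that dismissals can replace knowledge of $\rho_{\max}$ at the price of a logarithmic factor.

Their motivation for submodularity comes from team formation: people who share a task spend part of their effort on coordination. That effort can exceed what a new member contributes, in which case a larger team gets less done. This leads to NON-MONOTONE OMSC (NOMSC), which is OMSC without the assumption that the $f_j$ are nondecreasing. We study the constrained variant, in which each subset is taken at most once. The unconstrained variant gives nothing new, since enough copies of a subset with negative marginal value would make $f_j$ negative.

An employer might also keep someone on the payroll without giving them work. This is possible under hard capacities with reassignments, the second model of [11]. We call its non-monotone submodular version *capacitated NOMSC*.

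### 1.1 Our Contribution

We determine the competitive ratios of both problems up to constant factors. Throughout, $\alpha=1$ for deterministic algorithms and $\alpha=2$ for randomized algorithms against an oblivious adversary. The first two rows below are earlier results, and $\rho$ stands for a bound on $\rho_{\max}$.

| Problem | Dismissals | $\rho$ known | $\rho$ unknown |
|---|---|---|---|
| OMSC [9, 11] | no | $\Theta(\sqrt\rho)$ | $\Theta(\rho)$ |
| OMSC [9, 11] | yes | $\Theta(\sqrt\rho)$ | $O(\sqrt\rho\log\rho)$ |
| NOMSC | no | $\Theta(\rho)$ | $\Theta(\rho)$ |
| NOMSC | yes | $\Theta(\rho^{2/3})$ | $\Theta(\rho/\log^{\alpha}\rho)$ |
| Capacitated NOMSC | no | $\Theta(\rho^{2/3})$ | $\Theta(\rho)$, as in [9] |
| Capacitated NOMSC | yes | $\Theta(\rho^{2/3}/\log^{\alpha/3}\rho)$ | $\Theta(\rho^{2/3})$ |

In the last column one algorithm must serve every $\rho$, and the lower bounds say that its ratio cannot be little-$o$ of the stated function.

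Our main results are the lower bounds. They show that both theorems of [11] on OMSC need monotonicity. The exponent $1/2$ becomes $2/3$, and the price of not knowing $\rho$ rises from at most logarithmic to $\rho^{1/3-o(1)}$. To our knowledge, the best previous lower bound for algorithms with dismissals was the $\Omega(\sqrt\rho)$ inherited from [9].

All our sublinear lower bounds come from one family of instances. It has a single element, whose function is a weighted coverage function minus an overhead that grows with team size. Nonnegativity limits the total overhead, and the different bounds reflect how the adversary spreads it over time.

The matching algorithms compute expectations and offline optima exactly, so they do not run in polynomial time. Their role is to show that the lower bounds are best possible.

### 1.2 Related Work

Wolsey [12] analyzed the greedy algorithm for offline monotone submodular cover. Gupta and Levin [10] studied an online version in which the requirements arrive and the subsets are known. Emek and Rosén [6] considered arriving sets under a memory restriction. The lower bounds of [6, 9] hide a few useful sets among many similar ones and then present a set that complements them. We use this idea within each stage of our construction.

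Feige, Mirrokni and Vondrák [7] showed that polynomially many value queries cannot approximate the maximum of a nonnegative submodular function within a constant better than $1/2$. Buchbinder, Feldman and Schwartz [3] gave a $1/e$-competitive algorithm for the online problem with preemption. Constant-factor guarantees on the covered amount do not suffice here, because we pay for the uncovered amount.

The closest algorithmic work is on streaming. Alaluf et al. [1] maximize a non-monotone function by thresholding and offline post-processing, using either several disjoint solutions or a fractional solution with small coordinates. Crawford [5] and Chen and Crawford [4] applied this approach to non-monotone submodular cover. They store $O(1/\varepsilon^2)$ times the optimal cost so as to retain a solution with a $1-\varepsilon$ fraction of the target value. Feldman and Kuhnle [8] improved the offline bicriteria bounds.

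Our procedure FILTER follows [1], and the basic $O(\rho^{2/3})$ bounds reflect the trade-off of [4, 5]. Probabilities inversely proportional to marginal values were used for deletion-robust maximization by Zhang, Tatti and Gionis [13]. Lemma 1 plays the role of the sampling lemma of [2]. The new algorithmic step is to charge losses at many scales to one budget, which gives the logarithmic savings.

### 1.3 Paper Organization

Section 2 fixes the model. Section 3 presents the hard instances and treats NOMSC with known $\rho_{\max}$, and Section 4 treats unknown $\rho_{\max}$. Capacities are the subject of Section 5. Section 6 lists open questions.

## 2 Preliminaries

Let $F=\sum_jp_jf_j$, and scale penalties and costs so that $\sum_jp_jb_j=1$. Then $F$ is submodular, $F(\emptyset)=0$, and $0\le F\le1$. Write $F(Y\mid A)=F(A\cup Y)-F(A)$ and $x^+=\max\{x,0\}$. Submodularity gives $F(Y\mid A)\ge F(Y\mid A')$ when $A\subseteq A'$ and $Y\cap A'=\emptyset$.

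In capacitated NOMSC, each $S_i$ is a finite set of *units*, different subsets have different units, and $F$ is defined on sets of units. An *incarnation* of $S_i$ is a set of at most $\mathrm{cap}(S_i)$ of its units, possibly empty. An *assignment within* $\mathcal C$ is a union of incarnations, one for each subset of $\mathcal C$. It *uses* the subsets that it meets. Reassignments are free, so

$$\mathrm{COST}(\mathcal C)=c(\mathcal C)+1-\max\{F(A): A\text{ is an assignment within }\mathcal C\},$$

where $c(\mathcal C)$ is the total cost of the subsets in $\mathcal C$. In NOMSC we regard each subset as a single unit, and $\mathrm{COST}(\mathcal C)=c(\mathcal C)+1-F(\mathcal C)$.

For an assignment $A$, let $c(A)$ be the cost of the subsets it uses, and let $\mathrm{val}(A)=c(A)+1-F(A)$. Let $\mathrm{best}(\mathcal C)$ be the minimum of $\mathrm{val}$ over assignments within $\mathcal C$. In both problems this equals the least COST of a subcollection of $\mathcal C$. The optimum OPT is the value of $\mathrm{best}$ on all subsets seen so far. It never increases.

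Let $\rho(i)$ be the maximum of $F(Y)/c_i$ over incarnations $Y$ of $S_i$, and let $\rho_{\max}=\max\{1,\max_i\rho(i)\}$. Its value on the input seen so far is denoted by $\bar\rho$. Every assignment satisfies $F(A)\le\bar\rho\,c(A)$, and hence

$$\mathrm{OPT}\ge1/\bar\rho. \tag{1}$$

An algorithm knows $F$ on all units that have arrived, whether or not it holds them. We write $R(\rho)$ for its competitive ratio on inputs with $\rho_{\max}\le\rho$. The input may end at any time, so the guarantee applies after every arrival.

By *known* $\rho$ we mean that a bound $\rho\ge\rho_{\max}$ is given. Knowing the exact value is no more useful. Indeed, an initial subset of cost $\xi/\rho$ that covers a private element of penalty $\xi$ forces $\rho_{\max}=\rho$, and by (1) it increases OPT by a factor of at most $1+\xi$.

**Lemma 1** *Let $W,Y_1,\dots,Y_r$ be disjoint sets of units. Define the* loss *of $Y_i$ in this sequence as $\nu_i=\bigl(-F(Y_i\mid W\cup Y_1\cup\dots\cup Y_{i-1})\bigr)^+$. Then $\sum_i\nu_i\le1$.*

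**Proof** Add to $W$, in order, only the sets with $\nu_i=0$. Each has at least the marginal value that it has in the full sequence. The resulting set therefore has value at least $F(W\cup Y_1\cup\dots\cup Y_r)+\sum_i\nu_i$. The claim follows from $0\le F\le1$. ∎

## 3 Non-Monotone Submodular Coverage

### 3.1 The Hard Instances

The adversary presents many small subsets of value $\varepsilon$, and then a large subset that is the complement of one of them. If the algorithm has lost that one, it is left with a hole of size $\varepsilon$. Any other small subset fills at most $\varepsilon^2$ of the hole, and an overhead of $\varepsilon^2$ cancels this gain. Nonnegativity allows about $1/\varepsilon^2$ subsets with such an overhead.

One such stage does not suffice against dismissals. Before the large subset arrives OPT is high, so the algorithm can afford to hold everything. We therefore lower OPT gradually, and use each stage to limit what can be held in the next.

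Fix integers $0\le a<k$ and reals $q\ge2$ and $\varepsilon>0$ with

$$\varepsilon\le1/q,\qquad \varepsilon^2\le q^{-a},\qquad k\varepsilon\le1/2. \tag{2}$$

Stage $s=1,\dots,k$ consists of $n_s$ *small* subsets followed by one *large* subset $Z_s$. Each is a single unit of cost $q^{-s}$, with capacity 1 in the capacitated problem. One small subset $h_s$ of the stage is *hidden*. Stages $s>a$ are *late*. The instance is *valid* if $N=\sum_{s>a}n_s$ satisfies $\varepsilon^2N\le1/2$.

Associate independent events of probability $\varepsilon$ with the small subsets. Associate with $Z_s$ the complement of the event of $h_s$. For a collection $\mathcal A$, let $\mu(\mathcal A)$ be the probability of the union of its events. Let $w(\mathcal A)$ count its small subsets from late stages, and let $z(\mathcal A)$ count its large subsets. Define

$$F(\mathcal A)=\mu(\mathcal A)-\varepsilon^2\,(w(\mathcal A)-1)^+-\varepsilon\,(z(\mathcal A)-1)^+ .$$

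The input revealed before $Z_s$ does not depend on the choice of $h_s$.

**Lemma 2** *Every valid instance has the following properties, in both problems.*

1. *$F$ is submodular, $F(\emptyset)=0$, and $0\le F\le1$.*
2. *Just before $Z_s$ arrives, $\bar\rho\le q^{s-1}$ and $\mathrm{OPT}\le2q^{1-s}$. At the end, $\bar\rho\le q^k$ and $\mathrm{OPT}\le2q^{-k}$.*
3. *A collection that contains none of the pairs $\{h_s,Z_s\}$ has $\mathrm{COST}\ge\varepsilon/2$.*

**Proof** The function $\mu$ is a coverage function, and the other two terms are concave functions of counts. Hence $F$ is submodular. Clearly $F(\emptyset)=0$ and $F\le1$. If $z\ge1$, then $F\ge1-\varepsilon-\varepsilon^2N-\varepsilon(k-1)\ge0$. If $z=0$, then

$$\mu\ge1-(1-\varepsilon)^w\ge\frac{\varepsilon w}{1+\varepsilon w}\ge\varepsilon^2w,$$

because $\varepsilon+\varepsilon^2w\le1$. This proves the first property.

A small subset of stage $s$ has cost effectiveness $\varepsilon q^s\le q^{s-1}$, and $Z_s$ has cost effectiveness at most $q^s$. The pair $\{h_s,Z_s\}$ has $F=1$ and cost $2q^{-s}$. Together with $\mathrm{OPT}\le1$, this gives the second property.

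For the third, it suffices to bound $\mathrm{val}(\mathcal A)$ when $\mathcal A$ contains no pair. If $z\ge2$, then $1-F(\mathcal A)\ge\varepsilon$. Otherwise, let $\mathcal A$ contain $n$ small subsets. By independence, $1-\mu(\mathcal A)\ge\varepsilon(1-\varepsilon)^n\ge\varepsilon-n\varepsilon^2$. Each small subset that is not late costs at least $q^{-a}\ge\varepsilon^2$. So cost and overhead add up to at least $(n-1)\varepsilon^2$, and $\mathrm{val}(\mathcal A)\ge\varepsilon-\varepsilon^2\ge\varepsilon/2$. ∎

Fix an algorithm with $R(q^k)<\infty$. Let $M_s$ be the number of small subsets of stage $s$ that it holds just before $Z_s$ arrives. Its expected cost at that time is at most $2q^{1-s}R(q^{s-1})$, and so

$$\mathbb E[M_s]\le2q\,R(q^{s-1}). \tag{3}$$

In NOMSC, for a late stage, it also pays a penalty of at least $\varepsilon^2(M_s-1)$. In that case

$$\mathbb E[M_s]\le1+2\varepsilon^{-2}q^{1-s}R(q^{s-1}). \tag{4}$$

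The next lemma turns such estimates into a lower bound.

**Lemma 3** *Suppose that $\mathbb E[M_s]\le m_s$ for all late $s$ and all valid instances with parameters $a,k,q,\varepsilon$, where $m_s\ge1$. Let*

$$Q=\Bigl(\sum_{s>a}m_s\Bigr)^{1/2}\ \text{ for a deterministic algorithm},\qquad Q=\sum_{s>a}\sqrt{m_s}\ \text{ for a randomized one}.$$

*If $\varepsilon Q\le1/4$, then $R(q^k)\ge\varepsilon q^k/8$.*

**Proof** Write $R=R(q^k)$. For $s\le a$, take $n_s=\lceil8kqR\rceil$. By (3), these stages satisfy $\mathbb E[M_s]/n_s\le1/(4k)$.

In the deterministic case, take $n_s=\lfloor m_s\rfloor+1$ for $s>a$. Then $N\le2Q^2$, so the instance is valid. Since $M_s<n_s$ in every stage, we can choose $h_1,\dots,h_k$ in turn so that $h_s$ is not held when $Z_s$ arrives.

In the randomized case, take $n_s=\lceil4Q\sqrt{m_s}\rceil$ for $s>a$. Then $N\le5Q^2$, so the instance is again valid. Choose the $h_s$ independently and uniformly. The probability that some $h_s$ is held when $Z_s$ arrives is at most

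$$\sum_s\frac{\mathbb E[M_s]}{n_s}\le\frac14+\sum_{s>a}\frac{\sqrt{m_s}}{4Q}=\frac12 .$$

In both cases, Lemma 2 shows that the expected final cost is at least $\varepsilon/4$, while always $\mathrm{OPT}\le2q^{-k}$. ∎

### 3.2 Lower Bounds

**Theorem 1** *Every randomized algorithm for NOMSC has ratio $\Omega(\rho^{2/3})$, even with dismissals and known $\rho$. Without dismissals its ratio is at least $\rho/8$.*

**Proof** Let $R=R(\rho)$, with $\rho$ large. Take $q=2$, $k=\lfloor\log_2\rho\rfloor$, $a=\lfloor2k/3\rfloor$ and $\varepsilon=2^{-a/2}$. These satisfy (2). By (4) we may use $m_s=1+4R\,2^{a-s}$, and then

$$Q\le k+2\sqrt R\sum_{j\ge1}2^{-j/2}\le k+5\sqrt R .$$

Suppose that $R\le2^a/1600$. Then $\varepsilon Q\le k\varepsilon+1/8\le1/4$, and Lemma 3 gives $R\ge2^{k-a/2}/8\ge2^a/8$, a contradiction. Hence $R>2^a/1600=\Omega(\rho^{2/3})$.

For the second claim, present two subsets of cost $1/\rho$, with $F(\{S_1\})=1/2$. Let the pair $\bigl(F(\{S_2\}),F(\{S_1,S_2\})\bigr)$ be $(1/2,1)$ or $(1,1/2)$, with equal probability. Both functions are submodular and have $\mathrm{OPT}\le2/\rho$. Rejecting $S_1$ forces a penalty of at least $1/2$ in the first case, and taking it does so in the second. The expected cost is thus at least $1/4$. ∎

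### 3.3 A Matching Algorithm

All our algorithms use the procedure FILTER, which has a threshold $t>0$ and a parameter $\lambda\in(0,1]$. It maintains a list $\mathcal L$ of accepted subsets, each with an incarnation $Y_i$ and a number $x_i\le\lambda$. Let $X$ be the random assignment that includes each $Y_i$ independently with probability $x_i$. The procedure only takes expectations over $X$, so it is deterministic.

---

**Algorithm 1:** FILTER$(t,\lambda)$, when offered $S_i$

1. Let $Y_i$ be an incarnation of $S_i$ that maximizes $g_i=\mathbb E[F(Y_i\mid X)]$.
2. If $g_i\ge tc_i$, add $S_i$ to $\mathcal L$ and set $x_i=\lambda tc_i/g_i$. Otherwise refuse $S_i$.

---

Accepting $S_i$ increases $\mathbb E[F(X)]$ by $x_ig_i=\lambda tc_i$. Since $F\le1$,

$$c(\mathcal L)\le\frac1{\lambda t}\qquad\text{and}\qquad\mathbb E[c(X)]\le\frac1t . \tag{5}$$

For use in Section 5, we analyze several filters together. A *cascade* consists of filters $1,\dots,k$ with thresholds $t_1,\dots,t_k$ and a common $\lambda$. Each subset is offered to them in this order until one accepts it. Their lists $\mathcal L_\ell$ are therefore disjoint. Put $\mathcal H_\ell=\mathcal L_1\cup\dots\cup\mathcal L_\ell$.

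**Lemma 4** *For each $\ell$, fix a time $\tau_\ell$ and an assignment $O_\ell$ within the subsets that arrived by then. Let $\mathcal D_\ell$ be the collection used by $O_\ell$, and let $\mathcal D=\bigcup_\ell\mathcal D_\ell$. With $\mathcal L_\ell$ and $\mathcal H_\ell$ taken at time $\tau_\ell$,*

$$\sum_\ell\mathrm{best}(\mathcal H_\ell)\le2\lambda+\sum_\ell\Bigl(\mathrm{val}(O_\ell)+\frac1{t_\ell}+t_\ell\,c(\mathcal D_\ell\setminus\mathcal H_\ell)+\lambda t_\ell\,c(\mathcal D\cap\mathcal L_\ell)\Bigr).$$

The point is that the term $2\lambda$ appears once, regardless of the number of filters.

**Proof** We apply Lemma 1 to two sequences, formed at time $\max_\ell\tau_\ell$.

- In the first, $W$ contains all units of the subsets in $\mathcal D$. It is followed by the $Y_i$ of the accepted subsets outside $\mathcal D$, in arrival order. Call the losses $\nu_i$.
- In the second, $W$ contains all units that lie in no accepted $Y_i$. It is followed by the $Y_i$ of filter $k$, then those of filter $k-1$, and so on. Within a filter, the subsets outside $\mathcal D$ come first, and those in $\mathcal D$ follow in arrival order. Call the losses $\nu'_i$.

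Fix $\ell$, and write $O,\mathcal L,t,X$ for the corresponding objects at time $\tau_\ell$. Split $X=X'\cup X''$, where $X''$ comes from the subsets in $\mathcal D$. Split $O=O^+\cup O^-$, where $O^+$ comes from the subsets in $\mathcal H_\ell$. The subscript $<i$ restricts a set to subsets that arrived before $S_i$.

The set $A=X'\cup O^+$ is an assignment within $\mathcal H_\ell$, and $\mathbb E[c(A)]\le1/t+c(O)$. By submodularity,

$$F(A)=F(X'\cup O)-F(O^-\mid A)\ge F(O)+F(X'\mid O)-F(O^-\mid X').$$

Expanding the last term gives

$$F(A)\ge F(O)+F(X'\mid O)+F(X''\mid X'\cup O^-)-F(O^-\mid X)-F(X''\mid X'). \tag{6}$$

We bound the four marginal terms in turn.

(i) For $S_i\in\mathcal L\setminus\mathcal D$, the set $O\cup X'_{<i}$ precedes $Y_i$ in the first sequence. Hence $\mathbb E[F(X'\mid O)]\ge-\lambda\sum_{S_i\in\mathcal L\setminus\mathcal D}\nu_i$.

(ii) No subset used by $O^-$ was accepted by filters $1,\dots,\ell$. So for $S_i\in\mathcal L\cap\mathcal D$, the set $X'\cup O^-\cup X''_{<i}$ precedes $Y_i$ in the second sequence. Hence $\mathbb E[F(X''\mid X'\cup O^-)]\ge-\lambda\sum_{S_i\in\mathcal L\cap\mathcal D}\nu'_i$.

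(iii) Every subset used by $O^-$ was refused by filter $\ell$. Hence

$$\mathbb E[F(O^-\mid X)]\le\sum_{S_i\in\mathcal D_\ell\setminus\mathcal H_\ell}\mathbb E[F(O\cap S_i\mid X_{<i})]\le t\,c(\mathcal D_\ell\setminus\mathcal H_\ell).$$

(iv) Since $X'\cup X''_{<i}\supseteq X_{<i}$, we have $\mathbb E[F(X''\mid X')]\le\sum_{S_i\in\mathcal L\cap\mathcal D}x_ig_i=\lambda t\,c(\mathcal L\cap\mathcal D)$.

Substitute these bounds in (6), use $\mathrm{best}(\mathcal H_\ell)\le\mathbb E[\mathrm{val}(A)]$, and sum over $\ell$. The lists are disjoint, so by Lemma 1 the losses contribute at most $2\lambda$. ∎

Taking $k=1$ gives the following.

**Corollary 2** *Let $O$ be an assignment within the subsets offered so far to* FILTER$(t,\lambda)$. *Then $\mathrm{best}(\mathcal L)\le\mathrm{val}(O)+t\,c(O)+1/t+2\lambda$.*

**Theorem 3** *With dismissals and known $\rho$, NOMSC has a deterministic $5\rho^{2/3}$-competitive algorithm.*

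**Proof** Run FILTER$(\rho^{1/3},\rho^{-1/3})$ and hold its list while $\mathrm{OPT}>\rho^{-2/3}$. By (5), the cost in this period is at most $2\le2\rho^{2/3}\,\mathrm{OPT}$.

At the first arrival after which $\mathrm{OPT}\le\rho^{-2/3}$, update the list and keep only a best subcollection of it. Reject all later subsets. By Corollary 2 and (1), the cost from then on is at most

$$(1+\rho^{1/3})\rho^{-2/3}+3\rho^{-1/3}\le5\rho^{-1/3}\le5\rho^{2/3}\,\mathrm{OPT}.\qquad∎$$

## 4 Bounds Without Prior Knowledge of $\rho_{\max}$

The algorithm of Theorem 3 may spend a long time with a team that covers nothing. It can afford this only because it knows that $\rho$ is large. Without that knowledge, almost none of the improvement over the trivial ratio remains.

**Theorem 4** *Every algorithm for NOMSC that is not given $\rho$, even one with dismissals, satisfies $R(\rho)>\rho/(128\ln^\alpha\rho)$ for arbitrarily large $\rho$.*

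**Proof** Suppose that $R(\rho)\le\rho/(128\ln^\alpha\rho)$ for all large $\rho$. Take $k$ large, $q=8k$, $\varepsilon=1/q$ and $a=2$. These satisfy (2). By (4) we may use

$$m_s=1+\frac{q^2}{64\,\bigl((s-1)\ln q\bigr)^{\alpha}}\qquad(3\le s\le k).$$

We have $\sum_{s=3}^k1/((s-1)\ln q)\le1$. For $\alpha=1$ this gives $Q\le(k+q^2/64)^{1/2}$, and for $\alpha=2$ it gives $Q\le k+q/8$. In both cases $\varepsilon Q\le1/4$.

Lemma 3 now yields $R(q^k)\ge q^k/(64k)$. The assumption gives $R(q^k)\le q^k/(128k)$, a contradiction. ∎

We next match both bounds. The algorithm keeps a good solution $\mathcal K$ and collects candidates for its replacement. It gives up on them when their losses become too large. By Lemma 1, this cannot happen too often.

Let $r_j=(j!)^9$ and $d_j=3/((j+2)\ln(j+2))$, so that $d_j<1$ for $j\ge1$. *Epoch* $j\ge1$ consists of the arrivals after which $r_j\le\bar\rho<r_{j+1}$. Such an arrival is *tight* if $\mathrm{OPT}\le j^3/r_j$ after it.

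Consider the losses of Lemma 1 for the sequence of all subsets in arrival order, with $W=\emptyset$. Epoch $j$ becomes *bad* once the losses of its subsets add up to more than $d_j$. Otherwise it is *good*.

The deterministic algorithm *selects* every epoch. The randomized algorithm draws one uniform $\omega\in[0,1)$. It selects epoch $j$ if $[T_j,T_j+d_j)$ meets $\omega+\mathbb Z$, where $T_j$ is the sum of $d_u$ over good epochs $u<j$. Since $T_j$ depends only on the input, epoch $j$ is selected with probability $d_j^{\alpha-1}$ in both versions.

For each $j$, a separate copy of FILTER$(r_{j-1},j^{-6})$ is offered the subsets of epochs $j-1$ and $j$. Its list $\mathcal L_j$ is *live* until the algorithm abandons it. Initially $\mathcal K=\emptyset$.

---

**Algorithm 2:** RENEW, upon an arrival in epoch $j$

1. Offer the subset to both filters $j$ and $j+1$.
2. If the arrival is tight and $\mathcal L_j$ is live, *renew* $\mathcal K$ by setting it to a best subcollection of $\mathcal L_j$, and abandon $\mathcal L_j$ and $\mathcal L_{j+1}$.
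3. If the arrival is tight and epoch $j$ is bad or not selected, abandon $\mathcal L_{j+1}$.
4. Hold $\mathcal K$ and whichever of $\mathcal L_j,\mathcal L_{j+1}$ are live.

---

A live list has been held since its first subset arrived, so no dismissed subset is ever retrieved. By (5), $c(\mathcal L_j)\le j^6/r_{j-1}=O(j^{-6})$.

**Lemma 5** *After a tight arrival in epoch $j$, we have $\mathrm{COST}(\mathcal K)=O(j^{-3})$ for every $\omega$.*

**Proof** The first tight arrival of the input causes a renewal. Let $g\le j$ be the epoch of the latest renewal, and let $O$ be optimal at that moment. Subsets from epochs before $g-1$ have cost effectiveness below $r_{g-1}$. Removing them from $O$ therefore decreases $F$ by at most $r_{g-1}c(O)$. Applying Corollary 2 to the remainder gives

$$\mathrm{COST}(\mathcal K)\le3r_{g-1}\,\mathrm{val}(O)+\frac1{r_{g-1}}+2g^{-6}=O(g^{-6}),$$

since $\mathrm{val}(O)\le g^3/r_g$ and $r_g=g^9r_{g-1}$.

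It remains to show that $j=O(g^2)$. Assume $j>g$. If epoch $u+1$ has a tight arrival but no renewal, then $\mathcal L_{u+1}$ was abandoned in epoch $u$, so epoch $u$ has a tight arrival too. By downward induction from $j$, the list $\mathcal L_{u+1}$ was abandoned in epoch $u$ for every $g<u<j$. These epochs have no renewal, so each of them is bad or not selected.

The bad ones have $\sum d_u\le1$ by Lemma 1. In the deterministic version there are no others. In the randomized version, the intervals $[T_u,T_u+d_u)$ of the good ones are adjacent and avoid $\omega+\mathbb Z$, so their total length is less than 1. Therefore

$$2>\sum_{g<u<j}d_u\ge3\int_{g+3}^{j+2}\frac{dx}{x\ln x}=3\ln\frac{\ln(j+2)}{\ln(g+3)} .$$

As $e^{2/3}<2$, we get $j+2\le(g+3)^2$. ∎

**Theorem 5** *Algorithm RENEW, which uses dismissals and is not given $\rho$, has $R(\rho)=O(\rho/\log^\alpha\rho)$ for NOMSC.*

**Proof** Consider an arrival in epoch $j$. If it is not tight, the algorithm pays $O(1)$ while $\mathrm{OPT}>j^3/\bar\rho$. The ratio is then $O(\bar\rho j^{-3})$.

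If it is tight, the algorithm holds $\mathcal K$ and possibly $\mathcal L_{j+1}$. Suppose that it holds $\mathcal L_{j+1}$. Then epoch $j$ is selected, is good so far, and has had no renewal. So $\mathcal K$ comes from earlier epochs and $\mathcal L_{j+1}$ from epoch $j$, and submodularity gives $F(\mathcal L_{j+1}\mid\mathcal K)\ge-d_j$. By Lemma 5, the expected cost is at most $O(j^{-3})+d_j\cdot d_j^{\alpha-1}$.

Using (1) and $j^{-3}=O(d_j^2)$, the ratio is $O(\bar\rho\,d_j^\alpha)$ in both cases. Finally, $\ln(2\bar\rho)\le\ln(2r_{j+1})=O(1/d_j)$. ∎

## 5 Hard Capacities with Reassignments

In capacitated NOMSC, an idle subset costs its price but does not reduce coverage. Thus (4) is no longer available. Instead, for all collections,

$$\mathrm{COST}(\mathcal C)\le c(\mathcal C)+\mathrm{best}(\mathcal C)\qquad\text{and}\qquad\mathrm{COST}(\mathcal K\cup\mathcal C)\le\mathrm{COST}(\mathcal K)+c(\mathcal C). \tag{7}$$

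With neither dismissals nor knowledge of $\rho$, the ratio remains linear, as in [9]. If $R(\rho_0)<\rho_0$, then a subset that covers everything at cost $1/\rho_0$ is taken with some probability $\pi>0$. A duplicate of cost $1/\rho$ then gives $R(\rho)\ge\pi\rho/\rho_0$ for all $\rho\ge\rho_0$. We turn to the other three cases.

### 5.1 Lower Bounds

**Theorem 6** *The following hold for capacitated NOMSC, even when every subset is a single unit.*

1. *With dismissals and known $\rho$, every algorithm has ratio $\Omega(\rho^{2/3}/\log^{\alpha/3}\rho)$.*
2. *With known $\rho$ and no dismissals, every randomized algorithm has ratio $\Omega(\rho^{2/3})$.*
3. *With dismissals and unknown $\rho$, every randomized algorithm has $R(\rho)>\rho^{2/3}/2500$ for arbitrarily large $\rho$.*

**Proof** We apply Lemma 3 with $q=2$, $a=0$ and $k$ large. In the first two parts, $k=\lfloor\log_2\rho\rfloor$ and $R=R(\rho)$.

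For the first part, let $\varepsilon=(k^\alpha2^k)^{-1/3}$. By (3) we may take $m_s=4R$, so $Q=2\sqrt{k^\alpha R}$. If $R\le\varepsilon2^k/64$, then $\varepsilon Q\le1/4$, and the lemma gives $R\ge\varepsilon2^k/8$, a contradiction. Hence $R>2^{2k/3}/(64k^{\alpha/3})$.

For the second part, let $\varepsilon=2^{-k/3}$. Every subset taken is still paid for at the end, so $2^{-s}\,\mathbb E[M_s]\le2R\,2^{-k}$. With $m_s=1+2R\,2^{s-k}$ we get $Q\le k+5\sqrt R$. If $R\le2^{2k/3}/1600$, then $\varepsilon Q\le1/4$, and the lemma gives $R\ge2^{2k/3}/8$, a contradiction.

For the third part, suppose that $R(\rho)\le\rho^{2/3}/2500$ for all large $\rho$. Take $\varepsilon=2^{-k/3}$ and, by (3), $m_s=4R(2^s)$. Then

$$Q\le O(1)+\frac1{25}\sum_{s\le k}2^{s/3}\le O(1)+\frac{2^{k/3}}5 .$$

So $\varepsilon Q\le1/4$ for large $k$, and $R(2^k)\ge2^{2k/3}/8$, a contradiction. ∎

### 5.2 Matching Algorithms

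**Theorem 7** *Capacitated NOMSC has a deterministic $6\rho^{2/3}$-competitive algorithm that knows $\rho$ and makes no dismissals. It also has a deterministic $10\rho_{\max}^{2/3}$-competitive algorithm that uses dismissals and is not given $\rho$.*

**Proof** For the first claim, hold the list of FILTER$(\rho^{2/3},\rho^{-1/3})$. By (5), (7) and Corollary 2, the cost is at most $(1+\rho^{2/3})\mathrm{OPT}+4\rho^{-1/3}$. Now apply (1).

For the second claim we run thresholds in parallel, as in [11]. Offer every subset to a separate copy of FILTER$(4^r,2^{-r})$ for each integer $r\ge0$, and hold the lists with $8^r\ge\bar\rho$. Copies with $4^r>\bar\rho$ have accepted nothing, so only finitely many need to be run.

Let $r$ be the smallest index held, so that $\bar\rho\le8^r<8\bar\rho$. By (5), the held lists cost at most $2\cdot2^{-r}$ in total. By (7), Corollary 2 and (1), the algorithm pays at most $(1+4^r)\mathrm{OPT}+5\cdot2^{-r}\le10\bar\rho^{2/3}\,\mathrm{OPT}$. ∎

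With both dismissals and knowledge of $\rho$, a cascade saves a further factor. Assume $\rho\ge16$, and set

$$k=\Bigl\lfloor\frac{\log_2\rho}4\Bigr\rfloor,\qquad P=\frac{\rho^{2/3}}{k^{\alpha/3}},\qquad\lambda=\frac{kP}\rho\le1,\qquad t_\ell=\frac P{2^\ell}\quad(1\le\ell\le k).$$

Level $\ell$ is *open* while $\mathrm{OPT}>2^\ell/\rho$. Initially all levels are open and $\mathcal K=\emptyset$. The deterministic algorithm uses $J=\{1,\dots,k\}$. The randomized algorithm lets $J$ consist of one uniformly random level.

---

**Algorithm 3:** CASCADE, upon arrival of $S_i$

1. Offer $S_i$ to the cascade.
2. For each $\ell\in J$ that was open before this arrival, if $\mathrm{best}(\mathcal H_\ell)<\mathrm{COST}(\mathcal K)$, replace $\mathcal K$ by a best subcollection of $\mathcal H_\ell$.
3. Hold $\mathcal K$ and every $\mathcal H_\ell$ such that $\ell\in J$ is still open.

---

**Theorem 8** *Algorithm CASCADE, which uses dismissals and knows $\rho$, is $O(\rho^{2/3}/\log^{\alpha/3}\rho)$-competitive for capacitated NOMSC.*

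**Proof** The lists do not depend on $J$. By (5) and $P^3=\rho^2/k^\alpha$,

$$c(\mathcal H_\ell)\le\frac{2^{\ell+1}}{\lambda P}=2k^{\alpha-1}P\cdot\frac{2^\ell}\rho .$$

The sum of $2^\ell/\rho$ over open levels is at most $2\,\mathrm{OPT}$, and each level lies in $J$ with probability $k^{1-\alpha}$. Hence the held lists have expected cost at most $4P\cdot\mathrm{OPT}$.

To bound $\mathrm{COST}(\mathcal K)$, let $\tau_\ell$ be the arrival that closed level $\ell$, or the current arrival if it is still open. Let $O_\ell$ be optimal at time $\tau_\ell$. By (1), $\mathrm{val}(O_\ell)\le\max\{\mathrm{OPT},2^\ell/\rho\}\le2^\ell\,\mathrm{OPT}$. It follows that $t_\ell\,c(O_\ell)\le P\cdot\mathrm{OPT}$, and that $c(\mathcal D)\le2^{k+1}\mathrm{OPT}$ in the notation of Lemma 4.

For every $\ell\in J$, $\mathrm{COST}(\mathcal K)$ is at most the value of $\mathrm{best}(\mathcal H_\ell)$ at time $\tau_\ell$. In both versions, its expectation is therefore at most the average of these $k$ values. Lemma 4 and (1) give

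$$\frac{\mathbb E[\mathrm{COST}(\mathcal K)]}{\mathrm{OPT}}\le\frac{2\lambda\rho}k+P+\frac{2^{k+1}}k\Bigl(1+\frac\rho P+\lambda P\Bigr)\le3P+6\rho^{7/12}.$$

The last step uses $2^k\le\rho^{1/4}$ and the fact that each term in the parentheses is at most $k\rho^{1/3}$. By (7), the ratio is at most $7P+6\rho^{7/12}=O(P)$. ∎

## 6 Conclusion

The square-root guarantees for OMSC do not extend to general nonnegative submodular coverage. For such functions, not knowing $\rho_{\max}$ costs an unbounded factor even with dismissals. The factor is $\rho^{1/3-o(1)}$ when every held subset is active, and of order $\log^{\alpha/3}\rho$ when subsets may be idle.

Our algorithms use unrestricted computation and evaluate $F$ on subsets that they no longer hold. It is open whether the same ratios are attainable when $F$ may be evaluated only on the held subsets and the arriving one. It would also be interesting to find natural classes of non-monotone functions for which a polynomial-time algorithm achieves ratio $O(\sqrt{\rho_{\max}})$.
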